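# A Short Proof of Incomplete Observational Learning under Uncertain Type Distributions

Claude

*Autonomous unpublished manuscript*

Abstract— **Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi consider agents of two types who act in sequence without knowing which of two type distributions prevails. Their main result is that learning is generically incomplete when one type is sufficiently biased. We give an elementary proof, based on one supermartingale and one explicit history of actions. It assumes interior type probabilities, a prior of full support, unbounded private beliefs with continuously differentiable and strictly increasing distributions, and the monotonicity condition used in the original proof. It needs no genericity. The monotonicity condition was printed with two indices interchanged, which makes it vacuous. We show separately that, without the correction, the result fails on an open set of twice continuously differentiable primitives.**

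## I. Introduction

People who decide one after another can learn from the choices they observe, but those choices need not reveal the truth. Banerjee [1] and Bikhchandani, Hirshleifer, and Welch [2] showed that agents may herd on a wrong action. Smith and Sørensen [3] found a second obstacle, *confounded learning*: when preferences differ, there may be a belief at which actions have the same distribution in both states of the world.

Acemoglu, Dahleh, Ozdaglar, and Tahbaz-Salehi [4] showed that uncertainty about the distribution of preferences can have the same effect. According to their main result [4, Proposition 2], learning is generically incomplete if one type is biased strongly enough. Their proof classifies the limiting beliefs, computes the eigenvalues of two $3\times3$ Jacobians at a confounding belief, and applies the stability theorem for Markov-martingales from [3]. That theorem requires distinct eigenvalues, hence the genericity. We know of no other proof.

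In this paper, we replace that argument by a single inequality. Take the distance of the social belief from its confounding value, and add the square roots of the probabilities of the two hypotheses that are being ruled out. Near the confounding belief, this sum is a supermartingale. No eigenvalues, stability theorem, or classification of limits are needed.

We also supply two steps that [4] does not carry out. We show that beliefs reach the relevant neighborhood from the given prior, and we justify the passage from an extreme bias to nearby ones.

One hypothesis needs care. The inequality printed in [4, Proposition 2] holds for every signal structure, whereas the proof there uses that inequality with the indices $0$ and $1$ interchanged. We assume the latter. The Appendix, on which the main proof does not depend, shows that a correction is unavoidable.

Several ingredients come from earlier work. The idea that monotone updating prevents a one-dimensional belief from crossing a confounding point goes back to [3], and monotone updating is studied by Smith, Sørensen, and Tian [5]. Square roots of likelihood ratios are a classical device of Kakutani [6], and Frick, Iijima, and Ishii [7] use powers of belief ratios as supermartingales to prove local stability. Our estimate along a run of identical actions adapts the known fact that, with one type, everyone acts correctly with positive probability; see Hann-Caruthers, Martynov, and Tamuz [8]. In related models, Wang studies confounding under payoff shocks [9] and, in a paper that we cite from memory, its stability when the share of naive agents is unknown [10].

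Section II describes the model, and Section III proves the main result. Section IV recovers the companion result of [4] on closely aligned preferences. Section V concludes.

## II. The Model

### A. Agents and Observations

Nature draws a state $\theta\in\{0,1\}$ and a parameter $\lambda\in\{\lambda_1,\lambda_2\}$, where $0<\lambda_1<\lambda_2<1$. We allow any common prior that gives positive probability to all four pairs.

Given $(\theta,\lambda)$, all types and signals are independent. Agent $n\in\mathbb N$ is *normal* with probability $\lambda$ and *biased* otherwise. Her signal $s_n$ has law $\mathbb F_\theta$, where $\mathbb F_0$ and $\mathbb F_1$ are mutually absolutely continuous. Her information $I_n$ consists of her type, her signal, and the history of actions $x^{n-1}=(x_1,\dots,x_{n-1})\in\{0,1\}^{n-1}$.

With the payoffs of [4], an agent chooses action $1$ when her posterior probability of $\theta=1$ exceeds a threshold. The threshold is $1/2$ for a normal agent and $h\in[0,1)$ for a biased one. Ties will have probability zero.

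*Definition 1:* *Asymptotic learning* occurs on a sample path if $\mathbb P(\theta=1\mid I_n)\to\theta$ on that path. Learning is *complete* if this happens almost surely, and *incomplete* otherwise.

### B. Private Beliefs

The *private belief* is $p(s)=(1+\frac{d\mathbb F_0}{d\mathbb F_1}(s))^{-1}$, and $\mathbb G_j$ is its distribution function in state $j$. Following [4], we take $\mathbb G_0$ and $\mathbb G_1$ to be continuously differentiable and strictly increasing on $[0,1]$. In particular, private beliefs are unbounded.

By the definition of $p$, we have $d\mathbb G_1(u)=\frac{u}{1-u}\,d\mathbb G_0(u)$. Thus
$$\rho(r)=\mathbb G_1(r)/\mathbb G_0(r)$$
is the $\mathbb G_0$-average of $u/(1-u)$ over $[0,r]$. It follows that $\rho$ increases strictly and continuously from $0$ to $1$, and that $\rho(r)<r/(1-r)$. Consequently, for $\ell>0$,
$$m(\ell):=\ell\,\rho\Big(\frac1{1+\ell}\Big)<1,\qquad \lim_{\ell\downarrow0}\frac{m(\ell)}{\ell}=1. \tag{1}$$

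The monotonicity condition is
$$(\mathbb G_1/\mathbb G_0)(r)>r(1-r)\,(\mathbb G_1/\mathbb G_0)'(r)\quad\text{for all }r\in(0,1). \tag{M}$$
It says exactly that $m'>0$. For example, it holds for $\mathbb G_0(r)=2r-r^2$ and $\mathbb G_1(r)=r^2$, where $m(\ell)=\ell/(1+2\ell)$.

In [4] the condition is printed with $\mathbb G_0/\mathbb G_1$. That ratio is positive and decreasing, so the printed inequality always holds. The proof in [4] needs its eigenvalue $w_3=1-r(1-r)\rho'(r)/\rho(r)$ to be positive, which is the inequality in (M).

## III. Main Result: Type Uncertainty and Incomplete Learning

We first derive the belief dynamics. We then show that beliefs tend to stay near a confounding point, and that they can get there.

### A. Equilibrium Strategies

Define the social beliefs and odds
$$q_n^{jk}=\mathbb P(\theta=j,\lambda=\lambda_k\mid x^{n-1}),\qquad q_n=q_n^{11}+q_n^{12},\qquad \ell_n=\frac{q_n}{1-q_n}.$$
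We often omit $n$, and we write $r=1-q$. Before seeing her signal, a normal agent has odds $\ell$ on $\theta=1$, and a biased agent has odds
$$L=\frac{c_1q^{11}+c_2q^{12}}{c_1q^{01}+c_2q^{02}}$$
for constants $c_1,c_2>0$. The decision rule derived in [4] is the case $c_1=c_2$.

We allow other constants because an agent's own type is evidence about $\lambda$, which that rule leaves out. An agent who uses this evidence weights $q^{jk}$ by $\lambda_k$ if she is normal and by $1-\lambda_k$ if she is biased. In that case we hold the strategies fixed and compute probabilities under the prior reweighted by $\lambda_k$. This changes no null set and gives the form above, with $c_k=(1-\lambda_k)/\lambda_k$. All our results therefore hold under both conventions.

Under either one, the odds of the posterior in Definition 1 are within a constant factor of
$$\ell_n\,\frac{p(s_n)}{1-p(s_n)}. \tag{2}$$
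A normal agent chooses $0$ when $p(s_n)<r$. A biased agent does so when $p(s_n)<\tau$, where $\tau=h/(h+(1-h)L)$.

### B. Social Belief Process

We record the beliefs as $y=(q,a,b)$, with $a=q^{11}$ and $b=q^{02}$. Under the pair $(j,\lambda_k)$, the two actions have probabilities
$$\pi_{jk}(0)=\lambda_k\mathbb G_j(r)+(1-\lambda_k)\mathbb G_j(\tau),\qquad \pi_{jk}(1)=1-\pi_{jk}(0).$$
After action $z$, Bayes' rule gives
$$q_{n+1}^{jk}=q_n^{jk}\,\frac{\pi_{jk}(z)}{\pi(z)},\qquad \pi(z)=\sum_{j,k}q_n^{jk}\pi_{jk}(z). \tag{3}$$
Hence $y_n$ is a martingale. For $0<q<1$ the $\pi_{jk}(z)$ are positive, so every finite history has positive probability. These functions and their first derivatives in $y$ are jointly continuous in $(y,h)$, including at $h=0$, where $\tau=0$.

Define $q^*\in(0,1)$ by $\rho(1-q^*)=\lambda_1/\lambda_2$, and put $y^*=(q^*,0,0)$. The odds $\ell^*=q^*/(1-q^*)$ are the only positive fixed point of $(\lambda_2/\lambda_1)m$. When $h=0$,
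$$\pi_{12}(0)-\pi_{01}(0)=\mathbb G_0(r)\big(\lambda_2\rho(r)-\lambda_1\big)\ \text{ has the sign of }\ q^*-q. \tag{4}$$
By the intermediate value theorem, for small $h$ there are points $(q_h^*,0,0)$ at which $\pi_{12}=\pi_{01}$, with $q_h^*\to q_0^*=q^*$ as $h\downarrow0$. Set
$$V_n=|q_n-q_h^*|+\sqrt{a_n}+\sqrt{b_n}.$$

### C. Asymptotic Beliefs

*Lemma 1:* Suppose (M) holds. There is $\delta>0$ such that, for all sufficiently small $h\ge0$,
$$\mathbb E[V_{n+1}\mid x^{n-1}]\le V_n\quad\text{whenever }V_n<\delta.$$

*Proof:* Let $\phi_z(q)$ be the social belief that follows action $z$ at the point $(q,0,0)$. Take $h=0$ first. The odds of $\phi_0(q)$ are $(\lambda_2/\lambda_1)m(\ell)$, so $\phi_0'(q^*)>0$. By (4), $\phi_1(q)-q$ has the sign of $q-q^*$, so $\phi_1'(q^*)\ge1$.

By continuity, both maps are increasing on a fixed interval around $q^*$ for all small $h$. Both fix $q_h^*$, so neither carries a point of that interval across $q_h^*$. Since $\sum_z\pi(z)\phi_z(q)=q$, the expected value of $|q_{n+1}-q_h^*|$ at $(q,0,0)$ is exactly $|q-q_h^*|$. By (3), this expected value is a Lipschitz function of $y$ near $y^*$, uniformly in small $h$. Hence, near $y^*$,
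$$\mathbb E\big[\,|q_{n+1}-q_h^*|\;\big|\;x^{n-1}\big]\le|q_n-q_h^*|+C(a_n+b_n). \tag{5}$$

Next, (3) gives
$$\mathbb E\big[\sqrt{a_{n+1}}\mid x^{n-1}\big]=\sqrt{a_n}\,\sum_z\sqrt{\pi_{11}(z)\pi(z)},$$
and likewise for $b$, with $\pi_{02}$ in place of $\pi_{11}$. At $y=y^*$ and $h=0$,
$$\pi_{11}(0)<\pi_{12}(0)=\pi(0)=\pi_{01}(0)<\pi_{02}(0).$$
By the Cauchy–Schwarz inequality, both sums are less than $1$ there. They are therefore at most some $\kappa<1$ for $y$ near $y^*$ and $h$ small.

Choose $\delta$ so small that $\kappa+C\delta\le1$ and that, for small $h$, these estimates apply whenever $V_n<\delta$. In that case $a_n+b_n\le\delta(\sqrt{a_n}+\sqrt{b_n})$, so
$$\mathbb E[V_{n+1}\mid x^{n-1}]\le|q_n-q_h^*|+(\kappa+C\delta)\big(\sqrt{a_n}+\sqrt{b_n}\big)\le V_n.\qquad■$$

Lemma 1 takes the place of the entire stability analysis in [4]. The next lemma is the additional step that connects it to the prior.

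*Lemma 2:* Suppose (M) holds and $h=0$. A suitable run of ones, followed by a suitable run of zeros, brings $y_n$ arbitrarily close to $y^*$.

*Proof:* We use the coordinates $\ell$, $\alpha=q^{11}/q^{12}$, and $\beta=q^{02}/q^{01}$. The target is $(\ell^*,0,0)$.

*The run of ones.* Let $u=q^{11}/q^{01}$ and $v=q^{12}/q^{02}$, so that $\ell$ lies between $u$ and $v$. Action $1$ multiplies $u$ and $v$ by
$$\frac{1-\lambda_k\mathbb G_1(r)}{1-\lambda_k\mathbb G_0(r)},$$
with $k=1$ and $k=2$ respectively. This factor exceeds $1$ and increases with $\lambda_k$. Along the run, therefore, $\ell_n\ge cu_n\ge cu_1$, where $c=\min\{1,v_1/u_1\}$. In particular, $1-\rho(r_n)\ge c'$ for some $c'>0$. Using (1) in the last step,
$$\frac1{u_n}-\frac1{u_{n+1}}\ \ge\ \frac{\lambda_1\big(\mathbb G_0(r_n)-\mathbb G_1(r_n)\big)}{u_n}\ \ge\ \lambda_1cc'\,\frac{\mathbb G_0(r_n)}{\ell_n}\ \ge\ \lambda_1cc'\,\mathbb G_1(r_n).$$
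Thus $\sum_n\mathbb G_1(r_n)<\infty$. In contrast, $\sum_n\mathbb G_0(r_n)=\infty$. Indeed, a finite sum would bound $u_n$ and $v_n$, hence $\ell_n$, and so keep $\mathbb G_0(r_n)$ away from zero.

Action $1$ multiplies $\alpha$ by at most $1/(1-\mathbb G_1(r))$ and $\beta$ by at most $1-(\lambda_2-\lambda_1)\mathbb G_0(r)$. So $\alpha_n$ stays bounded and $\beta_n\to0$.

*The run of zeros.* Action $0$ applies the continuous map
$$T(\ell,\alpha,\beta)=\Big(\frac{\lambda_2+\lambda_1\alpha}{1+\alpha}\cdot\frac{1+\beta}{\lambda_1+\lambda_2\beta}\;m(\ell),\ \ \frac{\lambda_1}{\lambda_2}\alpha,\ \ \frac{\lambda_2}{\lambda_1}\beta\Big).$$
Along the run of ones, $m(cu_1)\le m(\ell_n)<1$. The points reached by $N$ ones and a single zero thus have, as $N\to\infty$, a limit point $(e_0,\bar\alpha,0)$ with $0<e_0<\infty$. Each iterate of $T$ is continuous, so it suffices to show that $T^i(e_0,\bar\alpha,0)\to(\ell^*,0,0)$.

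The second coordinate tends to zero and the third remains zero. The first satisfies
$$e_{i+1}=\gamma_i\,m(e_i),\qquad 1<\gamma_0\le\gamma_i\to\lambda_2/\lambda_1.$$
By (1), this sequence is bounded, and there is $e\in(0,e_0]$ with $\gamma_0m(e)\ge e$. Induction gives $e_i\ge e$ for all $i$. Since $m$ is continuous and increasing, $\liminf e_i$ and $\limsup e_i$ are positive fixed points of $(\lambda_2/\lambda_1)m$. Both equal $\ell^*$. ■

We can now prove [4, Proposition 2], with its hypothesis read as (M) and without the word "generically."

*Theorem 1:* Fix the prior, $\lambda_1,\lambda_2$, and the signal structure as in Section II, and suppose (M) holds. There is $\epsilon>0$ such that learning is incomplete for every $h\in[0,\epsilon)$.

*Proof:* Take $\delta$ from Lemma 1, decreased so that $2\delta<\min\{q^*,1-q^*\}$. By Lemma 2, some finite history gives $V_N<\delta/2$ when $h=0$. Beliefs after a fixed history are continuous in $h$, so the same history gives $V_N<\delta/2$ for all small $h$.

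Condition on this history, which has positive probability, and stop $(V_n)_{n\ge N}$ when it first reaches or exceeds $\delta$. By Lemma 1, the stopped process is a nonnegative supermartingale. By Markov's inequality, it stops by any given date with probability at most $V_N/\delta<1/2$.

With conditional probability at least $1/2$, then, $|q_n-q_h^*|<\delta$ for all $n\ge N$. For small $h$, this keeps $\ell_n$ away from $0$ and $\infty$. Almost surely $p(s_n)\in[1/3,2/3]$ infinitely often, so on this event (2) tends neither to $0$ nor to $\infty$. ■

## IV. Closely Aligned Preferences

The proof of the main result is finished. For completeness we also recover [4, Proposition 1], through a lemma that the Appendix uses as well. Call $y$ *confounding* if $0<q<1$ and all pairs with $q^{jk}>0$ have the same $\pi_{jk}$.

*Lemma 3:* Suppose $0<h<1$, $\mathbb G_0'(0)>0$, and $\mathbb G_1'(1)>0$. Almost surely, either asymptotic learning occurs or $y_n$ converges to a confounding point.

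*Proof:* The bounded martingale $y_n$ converges almost surely and in mean. By (3),
$$2\,\mathbb E\big[q_n^{jk}\,|\pi_{jk}(0)-\pi(0)|\big]=\mathbb E\,|q_{n+1}^{jk}-q_n^{jk}|\to0.$$
So a limit with $0<q_\infty<1$ is almost surely confounding. A limit $q_\infty\in\{0,1\}$ almost surely equals $\theta$, because $q_\infty=\mathbb P(\theta=1\mid x_1,x_2,\dots)$.

Suppose $q_n\to\theta=1$; the other case is symmetric. As $r\to0$, the cutoff $\tau$ is of order $r$. Action $0$ thus has probability of order $r$ in state $0$ and of order $r^2$ in state $1$. It would return $\ell$ to a bounded range, so it occurs only finitely often.

The conditional Borel–Cantelli lemma [11] states that, almost surely, adapted events occur finitely often exactly when their conditional probabilities have a finite sum. Conditioning on $\theta$, $\lambda$, and past signals and types, we get $\sum r_n^2<\infty$. By the same lemma, for each integer $M$ the event $p(s_n)\le Mr_n$ occurs finitely often. Hence (2) tends to infinity. ■

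*Proposition 2:* If $\mathbb G_0'(0)>0$ and $\mathbb G_1'(1)>0$, then learning is complete for all $h$ sufficiently close to $1/2$.

*Proof:* The orders of magnitude just found exclude confounding points with $q$ near $0$ or $1$, uniformly in $h\in[1/4,3/4]$. The remaining beliefs lie in a compact set. When $h=1/2$, the action reveals whether a posterior probability of $\theta=1$ exceeds $1/2$, and both actions are possible. The action is therefore informative, so $\sum q^{jk}|\pi_{jk}(0)-\pi(0)|>0$ on this compact set. The inequality persists for nearby $h$, and Lemma 3 applies. ■

## V. Conclusions

Under (M) and a sufficiently strong bias, incomplete learning follows from three facts. Near the confounding point, the social belief can cross its confounding value only because of the weight on two further hypotheses. The square roots of those weights shrink in expectation by more than the crossing costs. Finally, a run of ones followed by a run of zeros leads to that region from any prior of full support.

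## Appendix: The Printed Hypothesis Is Not Sufficient

The inequality printed in [4, Proposition 2] always holds. The next result therefore shows that it cannot replace (M), even for a generic conclusion.

*Proposition 3:* Among primitives $(\lambda_1,\lambda_2,\mathbb G_0,\mathbb G_1)$ with $\mathbb G_j\in C^2[0,1]$, there is a nonempty open set on which learning is complete for all sufficiently small $h>0$.

*Proof:* Throughout, $\pi_{jk}$ and $\pi$ denote probabilities of action $0$.

*Step 1: The example.* Let $\lambda_1=1/4$, $\lambda_2=3/4$, and
$$\mathbb G_0'(r)=2(1-r)g(r),\qquad \mathbb G_1'(r)=2rg(r).$$
Here $g$ is smooth and positive on $[0,1]$. On each half of that interval it has the same integrals against $1$ and $r$ as the constant function $1$. Then $\mathbb G_0(1/2)=3/4$, $\mathbb G_1(1/2)=1/4$, and $q^*=1/2$.

We take $g(1/2)=4000$, with $g'(1/2)$ large and chosen below. To obtain such a $g$, add to $1$ a narrow bump of small mass, then restore the four integrals by a small change away from $1/2$.

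*Step 2: The possible limits.* By Lemma 3, it suffices to exclude convergence to a confounding point. For small $h$ we have $\tau<r$ everywhere, so $\pi_{12}$ and $\pi_{01}$ lie strictly between $\pi_{11}$ and $\pi_{02}$. A confounding point therefore has $a=b=0$ and $\pi_{12}=\pi_{01}$.

Interchange the labels of the states, the actions, and the types, and reweight the prior so that the social odds become $\tilde\ell=h/((1-h)L)$. This preserves null sets. It gives a process of the form in Section III, with type probabilities $(1-\lambda_2,1-\lambda_1)$, constants $(1/c_2,1/c_1)$, and $g(1-r)$ in place of $g(r)$. The product $\ell\tilde\ell$ is of order $h$, so one of its factors is at least $h^{2/3}$. We may thus assume $\ell\ge h^{2/3}$, provided we treat both signs of $g'(1/2)$.

In this range $\tau=O(h^{1/3})\,r$, and so $\mathbb G_j(\tau)=O(h^{1/3})\,\mathbb G_0(r)$. The equation $\pi_{12}=\pi_{01}$ gives $\lambda_2\rho(r)-\lambda_1=O(h^{1/3})$. Any confounding point $\bar y=(\bar q,0,0)$ in this range is therefore close to $y^*$.

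*Step 3: The local expansion.* Let $\xi=1/\pi$ after action $0$ and $\xi=-1/(1-\pi)$ after action $1$. By (3), the increments of $q$, $a$, and $b$ are $\xi$ times
$$q(1-q)(\pi_{12}-\pi_{01})-(1-q)(\pi_{12}-\pi_{11})a-q(\pi_{02}-\pi_{01})b,$$
$$a(\pi_{11}-\pi),\qquad b(\pi_{02}-\pi),$$
respectively. Put $d=q-\bar q$. Near $\bar y$, these three expressions equal
$$-\mu d+\nu d^2-Aa-Bb,\qquad -\eta_1a,\qquad \eta_2b,$$
up to errors of at most $C(d^2+a^2+b^2)$.

At $h=0$ we have $\pi=3/16$ at $\bar y$, and
$$\mu=\frac{g(1/2)}8=500,\qquad \nu=\frac{4g(1/2)\pm g'(1/2)}{16},$$
$$(A,B,\eta_1,\eta_2)=\Big(\frac1{16},\frac3{16},\frac18,\frac38\Big).$$
The second-order Taylor coefficients other than $\nu$ involve only $\mathbb G_j(1/2)$ and $\mathbb G_j'(1/2)$. So $C$ can be chosen independently of $g'(1/2)$, although the neighborhood depends on it.

Define the martingales
$$S=\frac{Aa}{\mu-\eta_1}+\frac{Bb}{\mu+\eta_2}>0,\qquad Y=d+S.$$
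Writing a superscript $+$ for the next value, we obtain
$$Y^+-Y=\xi\,(R-\mu Y),\qquad |R-\nu d^2|\le C'(d^2+S^2), \tag{6}$$
with $C'$ also independent of $g'(1/2)$. Choose $g'(1/2)$ so that $|\nu|>10C'$ for both signs.

The Taylor coefficients vary continuously with $h$ and with the primitives in the $C^2$ topology. For small $h$ and nearby primitives we therefore retain (6), the positivity of $A,B,\eta_1,\eta_2$, and
$$\mu>400,\qquad |\nu|>10C',\qquad 1/6<\pi<5/6.$$
Since $\mu\neq0$, the confounding point near $y^*$ is unique.

*Step 4: Paths that stay near $\bar y$.* Fix a small neighborhood $U$ of $\bar y$. In it, $|\xi|\ge1$ and $S^+\le6S$. Call a point with $S>0$ *trapped* if some infinite sequence of actions keeps it in $U$, and follow such a sequence.

If $|Y|>S/10$, then $R=O(Y^2)$, so $|R|\le|Y|$ when $U$ is small. By (6), $|Y^+|\ge(\mu-2)|Y|>S^+/10$. Repeating this makes $|Y|$ unbounded, which is impossible. Hence $|Y|\le S/10$ all along the sequence, and (6) gives
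$$\frac12\le\frac{R}{\nu S^2}\le2,\qquad |\mu Y-R|\le|Y|+|Y^+|.$$
In particular, $(\mu-1)|Y|\le2|\nu|S^2+|Y^+|$. Iterating, with $S^+\le6S$, yields $|Y|\le2|\nu|S^2/(\mu-37)$. Therefore $|Y|+|Y^+|\le|\nu|S^2/4$, and every trapped point satisfies
$$S^2/4\le\mu Y/\nu\le3S^2. \tag{7}$$

*Step 5: The contradiction.* Suppose $y_n\to\bar y$ with positive probability. Then, for some date, the event $E$ that $y_n\in U$ from that date on has positive probability. By Lévy's zero–one law [11], $\mathbb P(E\mid x^{n-1})\to1$ almost surely on $E$. So for each $i$ there is a later history $x^{n-1}$ given which $E$ has probability above $1-6^{-i}$. Each action has probability above $1/6$ in $U$. By induction, every point reachable from this history within $i$ steps is trapped.

In $U$, the conditional mean of $(a^+)^2$ is
$$a^2\Big(1+\frac{(\pi_{11}-\pi)^2}{\pi(1-\pi)}\Big)\ge(1+c)\,a^2$$
for a constant $c>0$, and the same bound holds for $b$. Conditionally on the chosen history, (7) and the martingale property give
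$$3S_n^2\ \ge\ \frac{\mu Y_n}{\nu}\ =\ \mathbb E\,\frac{\mu Y_{n+i}}{\nu}\ \ge\ \frac14\,\mathbb E\,S_{n+i}^2\ \ge\ \frac{(1+c)^i}{8}\,S_n^2.$$
This is false for large $i$. ■
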